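# Low-order penalty equations for semidefinite linear complementarity problems without Lipschitz error bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao, Luo and Xiu proved that, under the Cartesian P-property, low-order penalty equations approximate the semidefinite linear complementarity problem at the rate $\lambda^{-k}$. For the larger class of Cartesian $P_*(\kappa)$ transformations, we show that this rate holds if and only if one linearized complementarity problem is solvable. We assume that the function generating the penalty is linear to the left of zero up to a quadratic remainder, and we impose a local condition implied by global unique solvability. Neither a Lipschitz error bound nor strict complementarity is needed. For monotone nonsingular Z-transformations we prove the rate $\lambda^{-k/2}$ uniformly for bounded data, with optimal exponent. For these transformations and the penalties above, the rate $\lambda^{-k}$ holds for every problem of matrix order at most three and can fail in order four.

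**Keywords:** Semidefinite linear complementarity problem; Low-order penalty equation; Cartesian $P_*(\kappa)$-property; Z-transformation; Convergence rate

## 1. Introduction

The semidefinite linear complementarity problem (SDLCP) goes back to Kojima, Shindoh and Hara [9]. Gowda and Song [4] studied its solvability, with the Lyapunov transformation of control theory as a main example. Chen and Qi [2] introduced the Cartesian P-property, under which the solution is unique and Lipschitz continuous in the data.

Wang and Yang [15] proposed a power penalty method for linear complementarity problems and obtained the rate $\lambda^{-k}$ for positive definite M-matrices. The method was extended to nonlinear problems [8], second-order cones [7] and the SDLCP [16]. Smoothed versions appeared in [6,11]. These works assume strong monotonicity or a uniform P-type property. This leaves open exactly when the rate holds, and whether it can hold if the solution is not Lipschitz stable.

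Let $\mathbb S$ be the space of real symmetric $n\times n$ block-diagonal matrices with $m$ blocks of prescribed sizes, and let $\mathbb S_+$ be its positive semidefinite cone. Given a linear map $\mathcal L:\mathbb S\to\mathbb S$ and $Q\in\mathbb S$, the SDLCP asks for $X$ with

$$X\succeq0,\qquad \mathcal L(X)+Q\succeq0,\qquad \langle X,\mathcal L(X)+Q\rangle=0. \tag{1}$$

For a fixed real $k\ge1$, the penalty equations of Zhao, Luo and Xiu [16] are

$$\mathcal L(X)+Q-\lambda[G(X)]^{1/k}=0, \tag{2}$$

where $G$ is the Löwner operator of a function $g$ such that

- (a) $g$ is continuous and non-increasing;
- (b) $g(t)=0$ for $t\ge0$;
- (c) $g(t)\ge -t$ on $[-a,0)$ for some $a>0$.

We say that the *full rate holds* at a solution $X^*$ of (1) if there is $C$ such that, for all large $\lambda$, Eq. (2) is solvable and all its solutions satisfy

$$\|X_\lambda-X^*\|\le C\lambda^{-k}. \tag{3}$$

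The main theorem of [16] gives the full rate under the Cartesian P-property. Some of our results use one more condition, which the power penalty $g(t)=\max\{-t,0\}$ satisfies:

- (d) $g(t)=-bt+O(t^2)$ as $t\uparrow0$, for some $b\ge1$.

Put $Y^*=\mathcal L(X^*)+Q$, and let $\Pi$ be the orthogonal projector onto $\ker(X^*+Y^*)$. The *linearized problem* is to find $D\in\mathbb S$ with

$$X^*\mathcal L(D)+DY^*+(Y^*)^{k+1}=0,\qquad 0\preceq \Pi D\Pi\ \perp\ \Pi\mathcal L(D)\Pi\succeq0. \tag{4}$$

Our contributions are as follows.

1. Let $\mathcal L$ have the Cartesian $P_*(\kappa)$-property. Under (d) and a local condition (H), the full rate holds if and only if (4) is solvable (Theorem 3.1). Condition (H) is automatic if (1) is uniquely solvable for every $Q$. The same theorem recovers the rate of [16] under (a)–(c) alone.
2. For monotone $\mathcal L$ we give a sign test for (4) (Theorem 3.2). In every order $n\ge2$ it yields transformations for which, under (d), the full rate holds for all $Q$ although the Lipschitz error bound fails.
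3. We treat monotone nonsingular Z-transformations, the semidefinite counterpart of the matrices in [15] (Theorem 3.3). They admit the rate $\lambda^{-k/2}$ uniformly for bounded $Q$, and this exponent is optimal. Under (d), the full rate holds for every $Q$ if $n\le3$, and for all $Q$ outside a set of codimension at least three in general. It can fail for $n=4$.

Several ideas come from earlier work. Linearized problems govern Lipschitz stability in optimization under second-order sufficient conditions [1, Chapter 4], and Theorem 3.1(A) adapts the standard criterion for isolated calmness [3]. For the power penalty with $k=1$ and invertible $\mathcal L$, Eq. (2) is a Lavrentiev regularization in the variable $Y$. Problem (4) then plays the role of a source condition, and our comparison with a first-order approximation follows that theory [14]. For $k>1$ the regularization degenerates on $\ker Y^*$. We control the missing directions by a cubic inequality for complementary pairs.

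Section 2 collects preliminary results, Section 3 contains the convergence analysis, and Section 4 gives examples.

We write $\|\cdot\|$ for the Frobenius norm and its induced operator norm, $X_\nu$ for the $\nu$th block of $X$, and $E_{ij}$ for the matrix units. The positive and negative parts of $X$ are $X_\pm\succeq0$, so that $X=X_+-X_-$. We use the convention $Y^0=I$ and put

$$q(X)=\langle X,\mathcal L(X)\rangle,\qquad \Phi(X)=\lambda[G(X)]^{1/k},\qquad \mathcal C=\{(P,Y)\in\mathbb S_+\times\mathbb S_+:PY=0\}.$$

## 2. Preliminary results

### 2.1. The SDLCP

**Definition 2.1** ([2,4,5,10]). The transformation $\mathcal L$ has

- the *Cartesian P-property* if $\max_\nu\langle X_\nu,\mathcal L_\nu(X)\rangle>0$ for all $X\neq0$;
- the *Cartesian $P_*(\kappa)$-property*, where $\kappa\ge0$, if $q(X)+4\kappa\sum_\nu\max\{\langle X_\nu,\mathcal L_\nu(X)\rangle,0\}\ge0$ for all $X$;
- the *P-property* if $X\mathcal L(X)=\mathcal L(X)X\preceq0$ implies $X=0$;
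- the *GUS-property* if (1) has exactly one solution for every $Q$;
- the *Z-property* if $\langle\mathcal L(P),Y\rangle\le0$ for all $(P,Y)\in\mathcal C$.

The case $\kappa=0$ is monotonicity. By compactness of the unit sphere, the Cartesian P-property implies the Cartesian $P_*(\kappa)$-property for some $\kappa$. The GUS-property implies the P-property, and the two are equivalent for monotone $\mathcal L$ [4].

**Lemma 2.1.** *Let $\mathcal L$ have the Cartesian $P_*(\kappa)$-property. If $\langle D_\nu,B_\nu\rangle\le0$ for all $\nu$, then*
$$-\langle D,B\rangle\le(1+4\kappa)\|D\|\,\|B-\mathcal L(D)\|.$$

**Proof.** Put $r=\mathcal L(D)-B$. Then $\langle D_\nu,\mathcal L_\nu(D)\rangle\le\|D_\nu\|\|r_\nu\|$. The definition and the Cauchy–Schwarz inequality give $0\le\langle D,B\rangle+\langle D,r\rangle+4\kappa\|D\|\|r\|$. □

**Lemma 2.2.** *Let $(P,Y),(\bar P,\bar Y)\in\mathcal C$, with all four norms at most $R$. Put $U=P-\bar P$ and $V=Y-\bar Y$. Then*
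$$\sigma^2:=-\langle U,V\rangle=\langle P,\bar Y\rangle+\langle\bar P,Y\rangle\ge0,\qquad \|UV\|\le2R\sigma,\qquad \|UVU\|\le R\sigma^2 .$$

**Proof.** Complementarity gives
$$UV=-P\bar Y-\bar PY,\qquad UVU=\bar PY\bar P-P\bar YP.$$
We have $\|P\bar Y\|^2=\langle P^2,\bar Y^2\rangle\le R^2\langle P,\bar Y\rangle$ and $\|P\bar YP\|\le\operatorname{tr}(P\bar YP)\le R\langle P,\bar Y\rangle$. The terms in $\bar P$ and $Y$ are bounded in the same way. □

Fix $(X^*,Y^*)\in\mathcal C$ and define the closed cone
$$T=\{(U,V)\in\mathbb S\times\mathbb S:\ X^*V+UY^*=0,\ \ 0\preceq\Pi U\Pi\perp\Pi V\Pi\succeq0\}.$$
The next lemma restates known differentiability properties of $X\mapsto X_+$ [13]. We include a direct proof.

**Lemma 2.3.**

*(i) If $(P_j,Y_j)\in\mathcal C$, $0<t_j\to0$ and $(P_j-X^*,Y_j-Y^*)/t_j\to(U,V)$, then $(U,V)\in T$.*

*(ii) For each $(U,V)\in T$ there are pairs $(P(s),Y(s))\in\mathcal C$ equal to $(X^*,Y^*)+s(U,V)+O(s^2)$ as $s\downarrow0$.*

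*(iii) If $(U,V)\in T$, then $\langle U_\nu,V_\nu\rangle\le0$ for all $\nu$. If also $\langle U,V\rangle=0$, then $UY^*=X^*V=0$.*

*(iv) The set $\{(U,-V):(U,V)\in T\}$ is the graph of a maximal monotone operator.*

**Proof.** We may treat the $m$ blocks separately. In a common eigenbasis, write $X^*=\operatorname{diag}(\Lambda,0,0)$ and $Y^*=\operatorname{diag}(0,0,\Gamma)$, with $\Lambda,\Gamma\succ0$ and index sets $\alpha,\beta,\gamma$. The equation $X^*V+UY^*=0$ means

$$V_{\alpha\alpha}=0,\quad V_{\alpha\beta}=0,\quad U_{\beta\gamma}=0,\quad U_{\gamma\gamma}=0,\quad \Lambda V_{\alpha\gamma}+U_{\alpha\gamma}\Gamma=0. \tag{5}$$

(i) The quotients $(U_j,V_j)$ satisfy $X^*V_j+U_jY^*+t_jU_jV_j=0$. Taking limits gives (5). Multiplying by $\Pi$ on both sides gives $\Pi U_jV_j\Pi=0$, so $U_{\beta\beta}V_{\beta\beta}=0$ by (5). Both factors are limits of positive semidefinite matrices.

(ii) Let $S=I+sH$, where the only nonzero blocks of $H$ are
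$$H_{\beta\alpha}=U_{\beta\alpha}\Lambda^{-1},\qquad H_{\gamma\alpha}=U_{\gamma\alpha}\Lambda^{-1},\qquad H_{\gamma\beta}=-\Gamma^{-1}V_{\gamma\beta}.$$
Set
$$P(s)=S\operatorname{diag}(\Lambda+sU_{\alpha\alpha},\,sU_{\beta\beta},\,0)S^T,\qquad Y(s)=S^{-T}\operatorname{diag}(0,\,sV_{\beta\beta},\,\Gamma+sV_{\gamma\gamma})S^{-1}.$$
This smooth curve lies in $\mathcal C$ for small $s\ge0$. By (5), its derivative at $0$ is $(U,V)$.

(iii) By (5), $\langle U,V\rangle=-2\|\Lambda^{-1/2}U_{\alpha\gamma}\Gamma^{1/2}\|^2$. If this vanishes, then $U_{\alpha\gamma}=V_{\alpha\gamma}=0$.

(iv) Monotonicity follows from (ii) and Lemma 2.2. Given $B\in\mathbb S$, the positive and negative parts of $X^*-Y^*+sB$ have bounded difference quotients at $s=0$. By (i), $B=U-V$ for some $(U,V)\in T$. Minty's theorem [12, Chapter 12] gives maximality. □

Problem (4) says that $(D+(Y^*)^k,\mathcal L(D))\in T$. We call $U$ a *null direction* at a solution $X^*$ if $(U,\mathcal L(U))\in T$.

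If $U\ne0$ is a null direction, Lemma 2.3(ii) gives points at distance of order $s$ from $X^*$ that solve (1) with $Q$ changed by $O(s^2)$. Thus the Lipschitz error bound fails at any isolated solution with a nonzero null direction. Our local condition allows such directions:

**(H)** The only null direction with $U\mathcal L(U)=0$ and $(Y^*)^{k-1}\mathcal L(U)=0$ is $U=0$.

Condition (H) holds at every solution if $\mathcal L$ has the P-property. For $k=1$ it also holds whenever $\mathcal L$ is nonsingular.

### 2.2. Löwner operators

Let $X=\sum_ix_ie_ie_i^T$ and $\bar X=\sum_j\bar x_jf_jf_j^T$ be spectral decompositions, with each eigenvector supported in one block. The Löwner operator of a function $h$ is $h(X)=\sum_ih(x_i)e_ie_i^T$, and

$$e_i^T\big(h(X)-h(\bar X)\big)f_j=\big(h(x_i)-h(\bar x_j)\big)\,e_i^Tf_j. \tag{6}$$

**Lemma 2.4.**

*(i) If $h_1,h_2$ are non-increasing, then $\langle h_1(X)-h_1(\bar X),h_2(X)-h_2(\bar X)\rangle\ge0$. The same holds in each block.*

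*(ii) The map $Y\mapsto Y^k$ is Lipschitz on bounded subsets of $\mathbb S_+$. For $Y,\bar Y\succeq0$ and $V=Y-\bar Y$,*
$$\langle Y^k-\bar Y^k,V\rangle\ge\operatorname{tr}(V\bar Y^{k-1}V).$$

**Proof.** Compute inner products and norms from the entries (6). For the last assertion use $(y^k-\bar y^k)(y-\bar y)\ge\bar y^{k-1}(y-\bar y)^2$ for $y,\bar y\ge0$. □

### 2.3. Z-transformations

The Lyapunov transformation $X\mapsto AX+XA^T$ has the Z-property. It has the GUS-property exactly when $A$ is positive stable and $A+A^T\succeq0$ [4]. In that case it is monotone and nonsingular. For $m=1$, however, it has the Cartesian P-property only if $A+A^T\succ0$.

**Lemma 2.5.** *Let $\mathcal L$ be monotone with the Z-property. For all $D,B\in\mathbb S$,*
$$|\langle\mathcal L(D),B\rangle|\le2n\|\mathcal L\|\,\|DB\|+4\sqrt{q(D)q(B)}. \tag{7}$$
*If $\mathcal L$ is also nonsingular, then*
$$\|D\|^2\le c_0\|D\mathcal L(D)\|,\qquad c_0=20n\|\mathcal L\|\|\mathcal L^{-1}\|^2. \tag{8}$$

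**Proof.** Let $e,f$ be unit vectors, each supported in one block, and put $f'=f-(e^Tf)e$. Then $(ee^T,f'f'^T)\in\mathcal C$ and $\|ff^T-f'f'^T\|\le2|e^Tf|$. Hence
$$\langle\mathcal L(ee^T),ff^T\rangle\le2\|\mathcal L\||e^Tf|.$$

Suppose first that $D,B\succeq0$, with eigenvectors $e_i$ and $f_j$. Then both $\langle\mathcal L(D),B\rangle$ and $\langle\mathcal L(B),D\rangle$ are at most $2\|\mathcal L\|\sum_{i,j}|e_i^TDBf_j|$. Their sum is at least $-2\sqrt{q(D)q(B)}$, because $q$ is positive semidefinite. Therefore
$$|\langle\mathcal L(D),B\rangle|\le2\|\mathcal L\|\sum_{i,j}|e_i^TDBf_j|+2\sqrt{q(D)q(B)}.$$

For general $D,B$, add this inequality over the four pairs $(D_\pm,B_\pm)$, using fixed eigenbases of $D$ and $B$. The sums of entries total at most $n\|DB\|$. The Z-property gives $q(D_+)+q(D_-)\le q(D)$, as in the Beurling–Deny criterion, and likewise for $B$. This proves (7).

Now take $B=\mathcal L(D)$ and use $q(B)\le\|\mathcal L\|\|B\|^2$. Young's inequality gives
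$$\|B\|^2\le4n\|\mathcal L\|\|DB\|+16\|\mathcal L\|q(D).$$
Since $q(D)=\operatorname{tr}(DB)\le n\|DB\|$, we obtain (8). □

## 3. Convergence analysis

Conditions (a)–(c) are assumed throughout. We put $\varepsilon=1/(b\lambda^k)$ when (d) is assumed, and $\varepsilon=\lambda^{-k}$ otherwise.

### 3.1. Properties of the penalty equation

**Proposition 3.1.**

*(i) Let $X\in\mathbb S$ and $Y=\Phi(X)$. Then $(X_+,Y)\in\mathcal C$, and $X_-$ commutes with $Y$. If $\|Y\|^k<a\lambda^k$, then $X_-\preceq\lambda^{-k}Y^k$. Under (d), $X_-=\varepsilon Y^k+O(\varepsilon^2)$ as $\lambda\to\infty$, uniformly for bounded $Y$.*

*(ii) Every $(P,Y)\in\mathcal C$ with $\|Y\|^k<a\lambda^k$ equals $(X_+,\Phi(X))$ for some $X$.*

*(iii) If $\mathcal L$ has the Cartesian $P_*(\kappa)$-property, then the solution set of (2) is convex and $\mathcal L$ is constant on it.*

**Proof.** (i) All the matrices are functions of $X$, and $X_+Y=0$ by (b). Corresponding eigenvalues $w$ of $X_-$ and $y$ of $Y$ satisfy $g(-w)=y^k/\lambda^k$. By (a) and (c), $g(-w)\ge\min\{w,a\}$. Hence $w\le y^k/\lambda^k$ if $y^k<a\lambda^k$. Under (d) we also have $bw+O(w^2)=y^k/\lambda^k$.

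(ii) For each eigenvalue $y$ of $Y$, continuity gives $w\in[0,a]$ with $g(-w)=y^k/\lambda^k$, and $w=0$ if $y=0$. Let $W$ be the resulting function of $Y$ and take $X=P-W$.

(iii) Let $X,\bar X$ be solutions. Put $D=X-\bar X$ and $B=\mathcal L(D)=\Phi(X)-\Phi(\bar X)$. Lemmas 2.4(i) and 2.1 give $\langle D,B\rangle=0$. With $\phi=\lambda g^{1/k}$, this reads
$$\sum_{i,j}(x_i-\bar x_j)\big(\phi(x_i)-\phi(\bar x_j)\big)(e_i^Tf_j)^2=0.$$
Every term is nonpositive, so every term vanishes, and $B=0$ by (6). Thus a nonempty solution set is the intersection of an affine set with a level set of $\Phi$. This level set is convex because $-\Phi$ is continuous and monotone [12, Chapter 12]. □

### 3.2. A criterion for the full rate

**Theorem 3.1.** *Let $\mathcal L$ have the Cartesian $P_*(\kappa)$-property and let $X^*$ solve (1).*

*(A) If $0$ is the only null direction, then the full rate holds at $X^*$. This is the case under the Cartesian P-property.*

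*(B) If (d) and (H) hold, then the following are equivalent:*

- *(i) the full rate holds at $X^*$;*
- *(ii) there are $\lambda_j\to\infty$ and corresponding solutions $X_j$ of (2) with $\|X_j-X^*\|=O(\lambda_j^{-k})$;*
- *(iii) the linearized problem (4) is solvable.*

**Proof.** The last assertion of (A) follows from Lemma 2.3(iii). Clearly (i) implies (ii).

Assume (ii), and pass to a subsequence with $(X_j-X^*)/\varepsilon_j\to D$. Then $Y_j=\mathcal L(X_j)+Q$ satisfies $(Y_j-Y^*)/\varepsilon_j\to\mathcal L(D)$. Proposition 3.1(i) gives $((X_j)_+-X^*)/\varepsilon_j\to D+(Y^*)^k$. By Lemma 2.3(i), $D$ solves (4).

We prove (A) and the implication (iii) ⇒ (i) together.

*Step 1: a comparison point.* In case (A), let $(\bar P,\bar Y)=(X^*,Y^*)$. In case (B), let $D$ solve (4). Lemma 2.3(ii) then provides $(\bar P,\bar Y)\in\mathcal C$ with
$$\bar P=X^*+\varepsilon\big(D+(Y^*)^k\big)+O(\varepsilon^2),\qquad \bar Y=Y^*+\varepsilon\mathcal L(D)+O(\varepsilon^2).$$

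For large $\lambda$, Proposition 3.1(ii) gives $\bar X$ with $\bar X_+=\bar P$ and $\Phi(\bar X)=\bar Y$. Put $r=\mathcal L(\bar X)+Q-\bar Y$. In both cases $\bar X=X^*+O(\varepsilon)$ and $r=O(\varepsilon)$. In case (B), Proposition 3.1(i) and Lemma 2.4(ii) give $\bar X_-=\varepsilon(Y^*)^k+O(\varepsilon^2)$. Hence $\bar X=X^*+\varepsilon D+O(\varepsilon^2)$ and
$$r=O(\varepsilon^2). \tag{9}$$

*Step 2: reduction to a small sphere.* For $M>0$, consider the system
$$\mathcal L(X)+Q-\Phi(X)+\tau(X-\bar X)=0,\qquad \tau\ge0,\qquad \|X-\bar X\|=M\varepsilon. \tag{10}$$
Suppose that for some $M$ it has no solution $(X,\tau)$ for any large $\lambda$.

By Brouwer's theorem, the variational inequality for $\mathcal L+Q-\Phi$ on the ball $\|X-\bar X\|\le M\varepsilon$ has a solution. A boundary solution would satisfy (10). The solution is therefore interior and solves (2). The solution set of (2) is convex and misses the boundary sphere, so it lies in the ball. Thus the full rate holds.

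Suppose now that the full rate fails. Then for each $M=j\in\mathbb N$, system (10) has a solution with $\varepsilon\le j^{-2}$. We suppress the index $j$ and put $\Delta=X-\bar X$ and $t=\|\Delta\|$. Along this sequence,
$$t\to0,\qquad \varepsilon/t\to0.$$
We may assume that $\Delta/t\to\hat U$, where $\|\hat U\|=1$.

*Step 3: the limit is a null direction.* Put $Y=\Phi(X)$, $U=X_+-\bar P$, $V=Y-\bar Y$ and $\sigma^2=-\langle U,V\rangle$. By (10),
$$V=\mathcal L(\Delta)+\tau\Delta+r.$$
Lemma 2.4(i) gives $\langle\Delta_\nu,V_\nu\rangle\le0$. Applying Lemma 2.1 to $\Delta$ and $V-\tau\Delta$, we obtain
$$\tau t^2+\sigma^2+\langle X_--\bar X_-,V\rangle\le(1+4\kappa)\,t\|r\|. \tag{11}$$

All three terms on the left are nonnegative, by Lemmas 2.2 and 2.4(i). In particular $\tau t=O(\varepsilon)$, so $V/t\to\hat V:=\mathcal L(\hat U)$. Thus $Y$ is bounded and $X_-=O(\varepsilon)$. It follows that
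$$U/t\to\hat U,\qquad (X_+-X^*)/t\to\hat U,\qquad (Y-Y^*)/t\to\hat V.$$
By Lemma 2.3(i), $\hat U$ is a nonzero null direction. This proves (A).

*Step 4: the limit violates (H).* In case (B), the right side of (11) is $O(\varepsilon^2t)$ by (9). Also $X_--\bar X_-=\varepsilon(Y^k-\bar Y^k)+O(\varepsilon^2)$. The third term of (11) and Lemma 2.4(ii) give
$$\operatorname{tr}(V\bar Y^{k-1}V)\le\langle Y^k-\bar Y^k,V\rangle=O(\varepsilon t)=o(t^2).$$
Hence $(Y^*)^{k-1}\hat V=0$, and in particular $Y^*\hat V=0$. Together with (5), this shows that $\hat V=\Pi\hat V\Pi\succeq0$.

The second term of (11) and Lemma 2.2 give
$$\|UVU\|=O(\sigma^2)=O(\varepsilon^2t)=o(t^3).$$
Hence $\hat U\hat V\hat U=0$. Since $\hat V\succeq0$, this forces $\hat U\hat V=0$. Condition (H) now gives $\hat U=0$, a contradiction. □

Every $(X^*,Y^*)\in\mathcal C$ arises from (1) with $Q=Y^*-\mathcal L(X^*)$. This gives the following characterization.

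**Corollary 3.1.** *Let $\mathcal L$ have the Cartesian $P_*(\kappa)$-property and the GUS-property, and assume (d). Then the full rate holds for every $Q$ if and only if (4) is solvable for every $(X^*,Y^*)\in\mathcal C$.*

For monotone transformations, the solvability of (4) can often be decided by a sign.

**Theorem 3.2.** *Let $\mathcal L$ be monotone, let $X^*$ solve (1), and put $\ell(U)=\langle(Y^*)^k,\mathcal L(U)\rangle$.*

*(i) If $\ell(U)>0$ for every nonzero null direction, then (4) is solvable.*

*(ii) If $\ell(U)\ge0$ for every null direction and $\operatorname{rank}\Pi_\nu\le1$ for all $\nu$, then (4) is solvable.*

*(iii) If $\ell(U)<0$ for some null direction and (d) holds, then there is $c>0$ such that, for large $\lambda$, every solution of (2) satisfies $\|X_\lambda-X^*\|\ge c\lambda^{-k/2}$.*

**Proof.** (i), (ii) Put $W=(Y^*)^k$. The sum of a maximal monotone operator and a strongly monotone affine map is surjective [12, Chapter 12]. So by Lemma 2.3(iv), for each $\delta>0$ there is $D_\delta$ with
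$$(D_\delta+W,\ \mathcal L(D_\delta)+\delta D_\delta)\in T.$$
Lemma 2.3(iii) and monotonicity give
$$\delta\|D_\delta\|^2\le-\langle W,\mathcal L(D_\delta)+\delta D_\delta\rangle.$$

Let $\delta\to0$ along a sequence. If $D_\delta$ has a cluster point, that point solves (4). Otherwise, along a subsequence, $D_\delta/\|D_\delta\|$ tends to a nonzero null direction $U$, and
$$\limsup\delta\|D_\delta\|\le-\ell(U).$$
This is impossible in case (i).

In case (ii) it gives $\delta D_\delta\to0$. Hence $-\mathcal L(W)$ lies in the closure of $\{V-\mathcal L(U):(U,V)\in T\}$. The rank assumption makes $T$ a finite union of polyhedral cones, so this set is closed. Thus $V=\mathcal L(U-W)$ for some $(U,V)\in T$, and $D=U-W$ solves (4).

(iii) Suppose that solutions $X$ of (2) satisfy $\|X-X^*\|=o(\varepsilon^{1/2})$ along a sequence $\lambda\to\infty$. Choose $s>0$ with $\|X-X^*\|=o(s)$ and $s=o(\varepsilon^{1/2})$. Take the curve of Lemma 2.3(ii) for $(U,\mathcal L(U))$, and put $\Delta=X-P(s)$ and $V=\Phi(X)-Y(s)$. Then
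$$\Delta=O(s),\qquad V=\mathcal L(\Delta)+O(s^2)=-s\mathcal L(U)+o(s).$$
Monotonicity, Lemma 2.2 and Proposition 3.1(i) give
$$-Cs^3\le\langle\Delta,V\rangle\le-\langle X_-,V\rangle=\varepsilon s\,(\ell(U)+o(1)).$$
Therefore $\varepsilon=O(s^2)$, a contradiction. □

**Remark 3.1.** The solution of (1) need not be unique. Let $\mathcal L$ be monotone and $X^*+Y^*\succ0$. For any null direction $U$, Lemma 2.3(iii) shows that $X^*+sU$ solves (1) for small $|s|$. Suppose that $X^*$ is the only solution minimizing $\operatorname{tr}[(\mathcal L(X)+Q)^{k+1}]$. Then (H) holds and $\ell$ vanishes on null directions. So under (d) the full rate holds at $X^*$.

### 3.3. Rates for Z-transformations

**Theorem 3.3.** *Let $\mathcal L$ be monotone and nonsingular with the Z-property. Then (1) and (2) have unique solutions $X^*$ and $X_\lambda$.*

*(i) There are $c_1,c_2$, depending only on $n$, $\|\mathcal L\|$ and $\|\mathcal L^{-1}\|$, such that, with $R=c_1\|Q\|$,*
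$$\|X_\lambda-X^*\|\le c_2\sqrt R\,(R/\lambda)^{k/2}\qquad\text{whenever }R^k<a\lambda^k .$$

*(ii) Under (d), the full rate holds if $X^*=0$, or $Y^*=0$, or $\operatorname{rank}\Pi_\nu\le1$ for all $\nu$. In particular, it holds for every $Q$ if $n\le3$. For any $n$, it holds for all $Q$ outside a semialgebraic set of codimension at least three.*

**Proof.** If $X\mathcal L(X)$ is symmetric and negative semidefinite, monotonicity forces it to vanish, and $X=0$ by (8). So $\mathcal L$ has the P-property. Hence it has the GUS-property and satisfies (H).

Let $X$ solve (1), or (2) with any $\lambda\ge0$, and put $Y=\mathcal L(X)+Q$. Then $XY=YX\preceq0$, so
$$\|XY\|\le-\langle X,Y\rangle\le\|X\|\|Q\|.$$
By (8), $\|X\|\le2c_0\|Q\|$. Thus $\|X\|,\|Y\|\le R$ if we take $c_1=1+2c_0+2c_0\|\mathcal L\|$.

This bound does not depend on $\lambda$, and at $\lambda=0$ Eq. (2) is a nonsingular linear system. Homotopy invariance of the degree shows that (2) is solvable. Uniqueness follows from Proposition 3.1(iii).

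(i) Put $\delta=(R/\lambda)^k$, $W=(X_\lambda)_-$, $Y=\Phi(X_\lambda)$ and $\Delta=X_\lambda-X^*$. Let $U,V,\sigma$ be as in Lemma 2.2 for the pairs $((X_\lambda)_+,Y)$ and $(X^*,Y^*)$. Then $\Delta=U-W$ and $V=\mathcal L(\Delta)$, so
$$\rho^2:=q(\Delta)+\sigma^2=-\langle\mathcal L(\Delta),W\rangle.$$
By Proposition 3.1(i), $\|W\|\le\delta$ and $W^2\preceq\lambda^{-2k}R^{2k-1}Y$. Hence
$$\|X^*W\|^2\le R\langle X^*,W^2\rangle\le\delta^2\langle X^*,Y\rangle\le\delta^2\sigma^2.$$
Since $\Delta W=-X^*W-W^2$, inequality (7) gives
$$\rho^2\le2n\|\mathcal L\|(\delta\rho+\delta^2)+4\|\mathcal L\|^{1/2}\delta\rho.$$
Therefore $\sigma\le\rho\le c\delta$, where $c$ depends only on $n$ and $\|\mathcal L\|$. Finally, (8) and Lemma 2.2 yield
$$\|\Delta\|^2\le c_0\|UV-WV\|\le2c_0(c+1)R\delta.$$

(ii) By Theorem 3.1(B), it suffices to solve (4). If $Y^*=0$, take $D=0$. If $X^*=0$, take $D=-(Y^*)^k$; then $\Pi D\Pi=0$, and $\Pi\mathcal L(D)\Pi\succeq0$ by the Z-property.

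For the remaining case, let $U$ be a null direction. Monotonicity and Lemma 2.3(iii) give $q(U)=0$ and $UY^*=0$. Then $\ell(U)=0$ by (7), and Theorem 3.2(ii) applies.

If $n\le3$ and $X^*,Y^*$ are both nonzero, then $\operatorname{rank}\Pi\le1$. For general $n$, write $Q=Z_--\mathcal L(Z_+)$ with $Z=X^*-Y^*$. The matrices $Z$ having a block of corank at least two form a semialgebraic set of codimension at least three. Semialgebraic maps do not increase dimension, which proves the last assertion. □

## 4. Examples

The following examples are verified analytically. In all of them $m=1$, $g(t)=\max\{-t,0\}$, and $k\ge1$ is arbitrary.

**Example 4.1** (the full rate without a Lipschitz error bound). For $n\ge2$, let $B=E_{12}+E_{21}\pm(I-E_{11})$ and
$$\mathcal L(X)=X-X_{11}E_{11}+X_{11}B-\langle B,X\rangle E_{11}.$$
Then $q(X)=\|X\|^2-X_{11}^2$, which vanishes only on multiples of $E_{11}$. Moreover $E_{11}\mathcal L(E_{11})=E_{11}B\neq0$. So $\mathcal L$ is monotone and has the P-property, but not the Cartesian P-property.

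For $Q=I-E_{11}$ the solution is $X^*=0$, and $E_{11}$ is a null direction. The Lipschitz error bound therefore fails for both signs. With the minus sign, $\ell(E_{11})=1-n<0$, and Theorem 3.2(iii) gives an error of at least $c\lambda^{-k/2}$.

With the plus sign, the full rate holds for every $Q$. Indeed, by Lemma 2.3(iii), a nonzero null direction has the form $uE_{11}$, with $Y^*e_1=0$ and $X^*B=0$, where $e_1$ is the first coordinate vector. If $u<0$, then $\Pi e_1=0$. Hence $e_1$ lies in the range of $X^*$ and $Be_1=0$, which is false. So $u>0$ and $\ell(uE_{11})=u\operatorname{tr}[(Y^*)^k]$. If $Y^*\neq0$, Theorem 3.2(i) shows that (4) is solvable. If $Y^*=0$, then $D=0$ solves (4). Theorem 3.1(B) applies in both cases.

**Example 4.2** (the exponent in Theorem 3.3(i) is optimal). Let $n=3$ and
$$\mathcal L(X)=X+JX+XJ^T-X_{11}E_{11}-X_{22}E_{22},\qquad J=\begin{pmatrix}0&0&-1\\0&0&-1\\1&1&0\end{pmatrix}.$$
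For $i=1,2$ we have
$$\mathcal L(X)_{ii}=-2X_{i3},\qquad \mathcal L(X)_{i3}=X_{ii}+X_{12}+X_{i3}-X_{33},\qquad \mathcal L(X)_{12}=X_{12}-X_{13}-X_{23}.$$
On $\mathcal C$ we have $\langle\mathcal L(P),Y\rangle=-P_{11}Y_{11}-P_{22}Y_{22}\le0$, so $\mathcal L$ has the Z-property. It is monotone, since $q(X)=\|X\|^2-X_{11}^2-X_{22}^2$. It is nonsingular, since $q(X)=0$ implies $\mathcal L(X)_{i3}=X_{ii}$.

For small $s>0$, let $p=(1,\,1+13s,\,-2s^2)^T$. Let $Y$ be the symmetric matrix determined by
$$Yp=0,\qquad Y_{11}=4s^2+80s^3,\qquad Y_{13}=s,\qquad Y_{33}=1.$$
Its principal submatrix on $\{1,3\}$ is positive definite and $p_2\ne0$, so $Y\succeq0$. The other entries are
$$Y_{12}=-4s^2-26s^3+O(s^4),\quad Y_{22}=4s^2-28s^3+O(s^4),\quad Y_{23}=-s+15s^2+O(s^3).$$
The eigenvalues of $Y$ are $0$, $O(s^2)$ and $1+O(s^2)$, so $Y^k=Y+O(s^2)$.

Put $\lambda^{-k}=40s^2$, $X=pp^T-40s^2Y^k$ and $Q=Y-\mathcal L(X)$. Then $Q$ stays bounded as $s\downarrow0$, and $X=X_\lambda$. Up to $O(s^4)$,
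$$X_{13}=-2s^2-40s^3,\qquad X_{23}=-2s^2+14s^3,\qquad X_{33}=-40s^2.$$

Choose $X^\circ=\operatorname{diag}(M,0)$, with $M$ of order two, so that $\mathcal L(X-X^\circ)$ agrees with $Y$ off the diagonal. These three linear equations give
$$M=\begin{pmatrix}1-s+30s^2&1+13s+8s^2\\1+13s+8s^2&1+27s+184s^2\end{pmatrix}+O(s^3).$$
Thus $\det M=2s^2+O(s^3)$ and $M\succ0$. Also $X-X^\circ=\operatorname{diag}(s,-s,0)+O(s^2)$.

Since $Y_{ii}+2X_{i3}=O(s^4)$ for $i=1,2$, we have $\mathcal L(X^\circ)+Q=\mu E_{33}+O(s^4)$ with $\mu\to1$. Apply Lemma 2.2 to $(X^\circ,\mu E_{33})$ and $(X^*,Y^*)$, and put $u=\|X^\circ-X^*\|$. Monotonicity gives $\sigma^2=O(us^4)$, and (8) gives $u^2=O(\sigma+us^4)$. Hence $u=O(s^{4/3})$, and
$$\|X_\lambda-X^*\|\sim\sqrt2\,s=\lambda^{-k/2}/\sqrt{20}.$$
So no exponent larger than $k/2$ holds uniformly for bounded $Q$. Nevertheless, by Theorem 3.3(ii), this $\mathcal L$ has the full rate for each fixed $Q$.

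**Example 4.3** (the restriction $n\le3$ is sharp). Let $\mathcal L(X)=AX+XA^T$ with
$$A=\begin{pmatrix}1&0&0&1\\0&0&0&-1\\1&0&1&0\\0&1&0&1\end{pmatrix}.$$
Then $A+A^T\succeq0$, and the eigenvalues of $A$ are $1,1,(1\pm i\sqrt3)/2$. So $\mathcal L$ satisfies the hypotheses of Theorem 3.3. Take $Q=E_{44}-\mathcal L(E_{11})$, for which $X^*=E_{11}$ and $Y^*=E_{44}$.

Suppose that $D$ solves (4), and put $V=\mathcal L(D)$. The linear equation in (4) says
$$V_{11}=V_{12}=V_{13}=0,\qquad V_{14}+D_{14}=0,\qquad D_{24}=D_{34}=0,\qquad D_{44}=-1.$$
It follows that $D_{14}=D_{12}=-D_{11}=\tfrac14$ and $D_{13}=\tfrac18$. Hence
$$V_{22}=0,\qquad V_{23}=\tfrac14+D_{23},\qquad V_{33}=\tfrac14+2D_{33}.$$
The condition $\Pi V\Pi\succeq0$ forces $D_{23}=-\tfrac14$. Complementarity and $D_{33}\ge0$ then force $D_{33}=0$, which contradicts $\Pi D\Pi\succeq0$.

Thus (4) has no solution, and Theorem 3.1(B) gives $\lambda^k\|X_\lambda-X^*\|\to\infty$. In particular, the Cartesian P-property in [16] cannot simply be replaced by the GUS-property, even for Lyapunov transformations.
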